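# Optimal Convex Bilinear Factor Penalties for Schatten Quasi-Norms Below the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Cheng, Liu, Luo and Lin expressed the Schatten-1/2 and 2/3 quasi-norms through convex penalties on two factor matrices. The known formulas for $p<1/2$ give up convexity or use more factors. We determine how well two factors and a convex penalty can do for every $p<1/2$. With factors of width $d$, an explicitly weighted double nuclear norm approximates $\|X\|_{S_p}^p$ within the ratio
$$\Big(\sum_{j=1}^d\big(j^{\frac1{2p}}-(j-1)^{\frac1{2p}}\big)^{-\frac{2p}{1-2p}}\Big)^{1-2p}\sim(2p)^{2p}(\ln d)^{1-2p},$$
whereas unitarily invariant factor norms lose at least $d^{1-2p}$. This number is exactly optimal among rotation invariant convex penalties at every matrix size, and among all convex penalties as the matrix size grows. We prove the corresponding result for Frobenius hybrid penalties and $p<2/3$. Finally, for polynomial parametrizations of degree $k<1/p$, the optimal ratio is $(1+\lfloor\log_2d\rfloor)^{1-kp}$ up to a factor of 8, at every matrix size.

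## 1 Introduction

Low-rank priors underlie robust principal component analysis (RPCA), matrix completion and many models in low-level vision. The nuclear norm is the standard convex substitute for the rank [2], but it shrinks large singular values as much as small ones. The Schatten penalty $\|X\|_{S_p}^p=\sum_j\sigma_j(X)^p$ with $0<p<1$ reduces this bias [4] and tends to the rank as $p\to0$. However, it is neither convex nor Lipschitz, and minimizing it directly calls for singular value decompositions (SVDs) of large matrices.

Shang *et al.* [1] moved the penalty onto thin factors $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$. Their Theorems 1 and 2 state that, for $\operatorname{rank}X\le d$,
$$\|X\|_{S_{1/2}}^{1/2}=\min_{X=UV^T}\frac{\|U\|_*+\|V\|_*}2,\qquad \|X\|_{S_{2/3}}^{2/3}=\min_{X=UV^T}\frac{\|U\|_F^2+2\|V\|_*}3.\tag{1}$$
Formulas with two convex factor terms are known for all $p\ge1/2$ [5], [6]. This leaves out the exponents closest to the rank, so we ask how closely a convex penalty on two factors can reproduce them.

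This paper makes three contributions. 1) For every $p<1/2$, we find the best convex bilinear penalty and its exact approximation ratio (Theorem 1). At $p=1/4$ and $d=100$, for instance, the ratio is about $1.81$, against $10$ for the double nuclear norm in (1). 2) For every $p<2/3$, we solve the same problem when one factor carries the Frobenius norm (Theorem 2). The identities (1) are the endpoint cases of these two theorems. 3) We determine, up to a factor of 8, the best ratio available from any greater depth or width (Theorem 3).

## 2 Related Work

Given a data matrix $D$ observed on an index set $\Omega$, the Schatten model for RPCA [1], [4] is
$$\min_X\ \lambda\|X\|_{S_p}^p+\|\mathcal P_\Omega(D-X)\|_{\ell_p}^p,\tag{2}$$
where $\mathcal P_\Omega$ keeps the observed entries. We review the factored forms of its first term and compare them in Table 1.

### 2.1 Unweighted Formulations

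The nuclear norm is the minimum of $(\|U\|_F^2+\|V\|_F^2)/2$ over all factorizations [3]. Shang *et al.* [5] and Xu *et al.* [6] extended this to Schatten-$p_i$ penalties on $k$ factors with $\sum_i1/p_i=1/p$. All these terms can be convex only if $k\ge1/p$. Fan *et al.* [7] and Giampouras *et al.* [8] gave column-wise formulas with two factors, whose penalties are non-convex for $p<1/2$.

### 2.2 Weighted Formulations

Iglesias *et al.* [9] factored the weighted nuclear norm with non-decreasing weights. Wang *et al.* [11] treated weights that depend on the singular values.

The closest work is that of Qin and Zhang [10], who proved weighted versions of (1) for arbitrary monotone weights (Lemma 3 below). Our two bilinear penalties belong to their family, and we do not claim those identities. What is new is that one explicit choice of weights is optimal among *all* convex penalties. We know of no earlier lower bound of this kind.

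**Table 1.** Factored surrogates for $\|X\|_{S_p}^p$ with $p<1/2$. Here $H_d=\sum_{j\le d}1/j$.

| Formulation | Factors | Convex factor terms? | Ratio |
|---|---|---|---|
| Double nuclear norm [1] | 2 | Yes | $d^{1-2p}$ |
| Frobenius/nuclear norm [1] | 2 | Yes | $d^{1-3p/2}$ |
| Schatten or column forms [5]–[8] | 2 | No | $1$ |
| Multi-factor forms [5], [6] | $\lceil1/p\rceil$ | Yes | $1$ |
| Theorem 1 | 2 | Yes | $\kappa_{2p}(d)\le H_d^{1-2p}$, optimal |
| Theorem 2 | 2 | Yes | $\kappa_{3p/2}(d)\le H_d^{1-3p/2}$, optimal among hybrids |

## 3 Optimal Bilinear Factor Matrix Norm Penalties

Throughout, $1\le d\le\mu:=\min(m,n)$, and singular values are listed in non-increasing order. We write $\mathbb B$ for the Frobenius unit ball and $P_r$ for the matrix whose only non-zero entries are ones in the first $r$ diagonal positions. Their sizes are determined by the context.

**Definition 1.** A penalty $\Phi:\mathbb R^{m\times d}\times\mathbb R^{n\times d}\to[0,\infty]$ induces the regularizer $R_\Phi(X)=\inf\{\Phi(U,V):UV^T=X\}$. Its *gap*, $\operatorname{gap}_p(\Phi)$, is the infimum of all $K$ for which some $c>0$ satisfies
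$$cR_\Phi(X)\le\|X\|_{S_p}^p\le KcR_\Phi(X)\qquad\text{whenever }\operatorname{rank}X\le d.\tag{3}$$
The penalty is *quasi-convex* if its sublevel sets are convex. It is *rotation invariant* if $\Phi(O_1U,O_2V)=\Phi(U,V)$ for all orthogonal $O_1,O_2$.

Quasi-convex penalties include all non-decreasing functions of jointly convex penalties. They may therefore couple the factors or impose convex constraints. Products $(a(U)b(V))^p$ of two norms are also covered, since they induce the same regularizer as $\max(a(U),b(V))^{2p}$.

For $0<q<1$, define
$$w_j=j^{1/q}-(j-1)^{1/q},\quad W=\operatorname{diag}(w_1,\dots,w_d),\quad\Lambda=\sum_{j=1}^dw_j^{-q/(1-q)},\quad\kappa_q(d)=\Lambda^{1-q}.\tag{4}$$
The weights increase with $j$. At $q=1$ we have $W=I$ and set $\kappa_1(d)=1$.

We use three known tools, whose short proofs are in Appendix A. The first is the classical comparison of $\ell_q$ with a Lorentz quasi-norm.

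**Lemma 1.** For $x_1\ge\dots\ge x_d\ge0$,
$$\Big(\sum_jw_jx_j\Big)^q\le\sum_jx_j^q\le\kappa_q(d)\Big(\sum_jw_jx_j\Big)^q,$$
and each inequality is attained by a non-zero $x$. Moreover, $q^qH_d^{1-q}\le\kappa_q(d)\le H_d^{1-q}$, and $\kappa_q(d)\sim q^q(\ln d)^{1-q}$ as $d\to\infty$.

**Lemma 2.** Let $X=A_1NA_2\cdots A_k$, where all inner dimensions equal $d$ and $N$ is invertible. For every $\theta>0$,
$$\sum_{j=1}^d\Big(\frac{\sigma_j(X)}{\sigma_j(N)}\Big)^\theta\le\sum_{j=1}^d\prod_{i=1}^k\sigma_j(A_i)^\theta.$$

**Lemma 3** ([10, Theorem 4.1], after rescaling columns). If $\operatorname{rank}X\le d$, then
$$\min_{X=UV^T}\frac{\|UW\|_*+\|VW\|_*}2=\sum_jw_j\sigma_j(X)^{1/2},\qquad\min_{X=UV^T}\frac{\|U\|_F^2+2\|VW^{3/2}\|_*}3=\sum_jw_j\sigma_j(X)^{2/3}.$$

### 3.1 Weighted Double Nuclear Norm Penalty

**Definition 2.** For $0<p\le1/2$, take $q=2p$ in (4) and set
$$\Phi_{\rm DN}(U,V)=\Big(\frac{\|UW\|_*+\|VW\|_*}2\Big)^{2p}.$$

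**Theorem 1.** Let $0<p<1/2$.

(I) $\operatorname{gap}_p(\Phi_{\rm DN})=\kappa_{2p}(d)$.

(II) Every quasi-convex, rotation invariant $\Phi$ has $\operatorname{gap}_p(\Phi)\ge\kappa_{2p}(d)$.

(III) Every quasi-convex $\Phi$ has $\operatorname{gap}_p(\Phi)\ge\kappa_{2p}(d)-Cd^9\mu^{-p/3}$, where $C$ is an absolute constant.

In particular, $\kappa_{2p}(d)$ is the smallest gap that quasi-convex penalties of width $d$ can achieve for all $m$ and $n$.

The lower bounds are statements about sublevel sets. Call a convex set $\mathcal C$ of pairs $(U,V)$ an *$M$-cover* if

(a) every $X$ with $\operatorname{rank}X\le d$ and $\|X\|_{S_p}\le1$ equals $UV^T$ for some $(U,V)\in\mathcal C$;

(b) $\|UV^T\|_{S_p}^p\le M$ for all $(U,V)\in\mathcal C$.

The next lemma is the main step. Its proof shows that the optimality condition at the worst point of a cover confines the whole cover to a weighted double nuclear norm ball.

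**Lemma 4.** Let $m=n=d$ and $q=2p<1$. Every compact, rotation invariant $M$-cover has $M\ge\kappa_q(d)$.

*Proof.* Write $\theta=p/q=1/2$. Fix $\varepsilon>0$ and let
$$f(X)=\tfrac1p\|X\|_{S_p}^p+\varepsilon\ln|\det X|.$$
This function is upper semicontinuous, smooth on invertible matrices, and equal to $-\infty$ elsewhere. By (a) and compactness, $f(UV^T)$ attains a finite maximum on $\mathcal C$ at some $(U_0,V_0)$. Hence $U_0$, $V_0$ and $X_0=U_0V_0^T$ are invertible.

Take an SVD $X_0=L\operatorname{diag}(\tau_j)R^T$, and put
$$\gamma_j=\tau_j^p+\varepsilon,\qquad Z=\nabla f(X_0)=L\operatorname{diag}(\gamma_j/\tau_j)R^T,\qquad\Gamma=\langle Z,X_0\rangle=\sum_j\gamma_j.$$
By (b), $\Gamma\le M+\varepsilon d$. We claim that
$$\sum_j\gamma_j\tau_j^{-\theta}\,\sigma_j(UV^T)^\theta\le\Gamma\qquad\text{for all }(U,V)\in\mathcal C.\tag{5}$$

For orthogonal $O_1,O_2$, the segment from $(U_0,V_0)$ to $(O_1U,O_2V)$ lies in $\mathcal C$. Differentiating at its first endpoint gives
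$$\langle Z,O_1UV_0^T\rangle+\langle Z,U_0V^TO_2^T\rangle\le2\Gamma.$$
Let $A=UV_0^TZ^T$ and $B=VU_0^TZ$. The left side is $\operatorname{Tr}(O_1A)+\operatorname{Tr}(O_2B)$. Maximizing over $O_1,O_2$ yields $\|A\|_*+\|B\|_*\le2\Gamma$.

Solving for $U$ and $V$, we find
$$UV^T=ANB^T,\qquad N=Z^{-T}X_0^{-1}Z^{-T}=L\operatorname{diag}(\tau_j/\gamma_j^2)R^T.$$
Since $p<\theta$, the function $t\mapsto t^\theta/(t^p+\varepsilon)$ is increasing. The diagonal entries above are therefore in non-increasing order, so $\sigma_j(N)=\tau_j/\gamma_j^2$. By Lemma 2, the left side of (5) is at most
$$\sum_j\sqrt{\sigma_j(A)\sigma_j(B)}\le\tfrac12(\|A\|_*+\|B\|_*)\le\Gamma.$$
This proves (5).

The rest of the proof uses only (5), (a) and $q=p/\theta$. Put $c_j=\gamma_j\tau_j^{-\theta}$. Applying (5) to a factorization of $r^{-1/p}P_r$ in $\mathcal C$ gives
$$\sum_{j\le r}c_j\le\Gamma r^{1/q}=\Gamma\sum_{j\le r}w_j\qquad(1\le r\le d).$$
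The sequence $x_j=w_j^{-1/(1-q)}$ is decreasing and satisfies $\sum_jw_jx_j=\sum_jx_j^q=\Lambda$. Summation by parts therefore gives $\sum_jc_jx_j\le\Gamma\Lambda$.

Also $c_j\ge\tau_j^{p-\theta}$ and $q/(1-q)=p/(\theta-p)$, so $c_j^{-q/(1-q)}\le\tau_j^p\le\gamma_j$. By Hölder's inequality,
$$\Lambda=\sum_j(c_jx_j)^qc_j^{-q}\le\Big(\sum_jc_jx_j\Big)^q\Big(\sum_jc_j^{-q/(1-q)}\Big)^{1-q}\le(\Gamma\Lambda)^q\,\Gamma^{1-q}.$$
Thus $\kappa_q(d)=\Lambda^{1-q}\le\Gamma\le M+\varepsilon d$. Let $\varepsilon\to0$. ∎

To remove the invariance, we project a cover onto random $d$-dimensional subspaces. The projection is nearly invariant, by the concentration argument from Milman's proof of Dvoretzky's theorem [14]. This gives the following lemma, proved in Appendix B.

**Lemma 5.** Let $m,n\ge d$ and $q=2p<1$. Every $M$-cover has $M\ge\kappa_q(d)-Cd^9\mu^{-p/3}$. Every rotation invariant $M$-cover has $M\ge\kappa_q(d)$.

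*Proof of Theorem 1.* By Lemma 3, $R_{\Phi_{\rm DN}}(X)=(\sum_jw_jx_j)^q$ with $x_j=\sigma_j(X)^{1/2}$, while $\|X\|_{S_p}^p=\sum_jx_j^q$. Lemma 1 gives (I).

Now let a quasi-convex $\Phi$ satisfy (3). For every $t>1$, the set $\{c\Phi\le t\}$ is a $tK$-cover, and it is rotation invariant if $\Phi$ is. Apply Lemma 5 and let $t\to1$ to obtain (II) and (III). ∎

Treating the columns unequally is essential, as the next property shows.

**Property 1.** If the norms $a$ and $b$ depend only on singular values, then $\Phi=(a(U)b(V))^p$ has gap at least $d^{1-2p}$.

*Proof.* Normalize so that $a(P_1)=b(P_1)=1$. Both norms then lie between the spectral and nuclear norms. Hence $R_\Phi(P_1)=1$ and $R_\Phi(P_d)\le d^{2p}$. In (3), these force $c\le1$ and $d\le Kd^{2p}$. ∎

### 3.2 Weighted Frobenius/Nuclear Norm Penalty

The second formula in (1) has the advantage of a quadratic term in $U$. We now keep that term and optimize over the other one.

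**Definition 3.** For $0<p\le2/3$ and any norm $b$ on $\mathbb R^{n\times d}$, the associated *hybrid penalty* is
$$\Phi_b(U,V)=\Big(\frac{\|U\|_F^2+2b(V)}3\Big)^{3p/2}.$$
We write $\Phi_{\rm FN}$ for the choice $b(V)=\|VW^{3/2}\|_*$, with $q=3p/2$ in (4).

**Theorem 2.** Let $0<p<2/3$.

(I) $\operatorname{gap}_p(\Phi_{\rm FN})=\kappa_{3p/2}(d)$.

(II) Every rotation invariant hybrid penalty has gap at least $\kappa_{3p/2}(d)$.

(III) Every hybrid penalty has gap at least $\kappa_{3p/2}(d)-Cd^9\mu^{-p/3}$.

For the proof, call a cover *hybrid* if it has the form $\mathbb B\times\mathcal V$.

**Lemma 6.** For hybrid covers, Lemmas 4 and 5 hold with $q=3p/2<1$.

*Proof.* Keep the notation of Lemma 4, now with $\theta=2/3$. It suffices to establish (5).

Optimality in $U$ says that $U_0$ maximizes $\langle ZV_0,\cdot\rangle$ over $\mathbb B$, with value $\Gamma$. Hence $ZV_0=\Gamma U_0$, and
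$$U_0U_0^T=\Gamma^{-1}ZX_0^T=\Gamma^{-1}L\operatorname{diag}(\gamma_j)L^T.$$
Optimality in $V$, together with invariance, gives $\|B\|_*\le\Gamma$ for $B=VU_0^TZ$ and every $V\in\mathcal V$.

Now $UV^T=UNB^T$ with $N=U_0^{-1}Z^{-T}$, and
$$N^TN=Z^{-1}(U_0U_0^T)^{-1}Z^{-T}=\Gamma R\operatorname{diag}(\tau_j^2/\gamma_j^3)R^T.$$
By the same monotonicity as before, $\sigma_j(N)^{2/3}=\Gamma^{1/3}\tau_j^{2/3}/\gamma_j$. Lemma 2 and Hölder's inequality give
$$\Gamma^{-1/3}\sum_j\gamma_j\tau_j^{-2/3}\sigma_j(UV^T)^{2/3}\le\sum_j\big(\sigma_j(U)\sigma_j(B)\big)^{2/3}\le\|U\|_F^{2/3}\|B\|_*^{2/3}\le\Gamma^{2/3}.$$
This is (5), so Lemma 4 holds for hybrid covers. Appendix B derives Lemma 5 from Lemma 4 for both kinds of cover. ∎

*Proof of Theorem 2.* Part (I) follows from Lemmas 1 and 3 with $x_j=\sigma_j(X)^{2/3}$.

Minimizing over the rescalings $(sU,V/s)$ shows that $R_{\Phi_b}(X)=\inf_{X=UV^T}(\|U\|_Fb(V))^p$. If (3) holds and $t>1$, then $\mathbb B\times\{V:c\,b(V)^p\le t\}$ is therefore a hybrid $tK$-cover. It is rotation invariant if $\Phi_b$ is. Apply Lemma 6 and let $t\to1$. ∎

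### 3.3 Problem Formulations

Take $(\Phi,\theta)=(\Phi_{\rm DN},1/2)$ or $(\Phi_{\rm FN},2/3)$, and let $q=p/\theta<1$. The factored version of (2) is
$$\min_{U,V}\ \lambda\Phi(U,V)+\|\mathcal P_\Omega(D-UV^T)\|_{\ell_p}^p.\tag{6}$$
Inequality (3) holds with $c=1$ and $K=\kappa_q(d)$. Hence every global minimizer of (6) solves (2), over matrices of rank at most $d$, to within the factor $\kappa_q(d)$.

When the data enter as a constraint, the outer power in $\Phi$ can be dropped. The objective is then convex and locally Lipschitz in the factors. Moreover, the logarithmic gap does not enter the following exact recovery guarantee, which is proved in Appendix C.

**Proposition 1.** Let $r\le d$. Suppose that a linear map $\mathcal A$ satisfies $\alpha\|Y\|_F\le\|\mathcal AY\|_2\le\beta\|Y\|_F$ whenever $\operatorname{rank}Y\le4r$, where $\alpha>0$ and $\beta/\alpha<2^{1/p-1/\theta}$. If $\operatorname{rank}X_0\le r$, then every minimizer of $\Phi(U,V)$ subject to $\mathcal A(UV^T)=\mathcal AX_0$ has $UV^T=X_0$.

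Thus any finite $\beta/\alpha$ is handled by an exponent $p$ that depends on neither $r$ nor $d$.

## 4 Deeper and Wider Factorizations

Let $\Psi$ be a polynomial map from a finite-dimensional real vector space to $\mathbb R^{m\times n}$. For a penalty $\Phi$ on that space, set $R_\Phi(X)=\inf\{\Phi(z):\Psi(z)=X\}$. Define the gap by (3), with the right-hand inequality required on the whole image of $\Psi$. Maps of degree at most $k$ include products of $k$ matrices of any inner widths, as well as Hadamard products, tied factors and sums of such terms.

**Theorem 3.** Let $k\ge2$, $0<p<1/k$ and $\ell=1+\lfloor\log_2d\rfloor$.

(I) Let $\Psi=U_1\cdots U_k$ with inner widths $d$, and take $q=kp$ in (4). The quasi-convex penalty
$$\Phi=\Big(\frac{\|U_1W^k\|_*+\|U_2\|_*+\dots+\|U_k\|_*}k\Big)^{kp}$$
has gap $\kappa_{kp}(d)\le\ell^{1-kp}$.

(II) For all $m,n\ge d$, every $\Psi$ of degree at most $k$ and every quasi-convex $\Phi$, the gap is at least $\ell^{1-kp}/8$.

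The proof uses the following consequence of Mahler's bound for the leading coefficient of a polynomial [15].

**Lemma 7.** Given points $z_1,\dots,z_\ell$, there is a random point $z$ in their convex hull with the following property. For every polynomial $\Delta$ of degree at most $e$ and every $i$ with $\Delta(z_i)\ne0$,
$$\mathbb E\ln|\Delta(z)|\ge\ln|\Delta(z_i)|-e\ln(2\ell).$$

*Proof.* Let $\zeta_1,\dots,\zeta_\ell$ be independent and uniform on the unit circle. Put
$$y_j=\frac{2+\zeta_j+\zeta_j^{-1}}4\in[0,1],\qquad s=\sum_jy_j,\qquad z=\frac1s\sum_jy_jz_j.$$
For $a\in\mathbb C$ we have $4|y_i-a|=|\zeta_i^2+(2-4a)\zeta_i+1|$. Subharmonicity gives $\mathbb E\ln|y_i-a|\ge-\ln4$.

The function $F(y)=s^e\Delta(z)$ is a homogeneous polynomial of degree $e$. Evaluating it at the $i$-th unit vector shows that its coefficient of $y_i^e$ is $\Delta(z_i)$. Fix the other variables and factor $F$ over $\mathbb C$ as a polynomial in $y_i$. This gives $\mathbb E\ln|F|\ge\ln|\Delta(z_i)|-e\ln4$. Finally, $\mathbb E\ln s\le\ln\mathbb Es=\ln(\ell/2)$. ∎

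*Proof of Theorem 3.* (I) Apply Lemma 2 with $A_1=U_1W^k$, $N=W^{-k}$ and $\theta=1/k$, followed by the arithmetic–geometric mean (AM–GM) inequality. This gives $\Phi\ge(\sum_jw_j\sigma_j(X)^{1/k})^q$ for $X=U_1\cdots U_k$.

For an SVD $X=L\Sigma R^T$ of width $d$, equality holds at $U_1=L\Sigma^{1/k}W^{1-k}$, $U_k=\Sigma^{1/k}WR^T$, and $U_i=\Sigma^{1/k}W$ for the remaining $i$. Lemma 1 and $H_d\le\ell$ complete this part.

(II) Suppose that (3) holds, and fix $t>1$. Let $r_i=2^{i-1}$ for $1\le i\le\ell$. The convex set $\{c\Phi\le t\}$ contains points $z_i$ with $\Psi(z_i)=r_i^{-1/p}P_{r_i}$. Take $z$ from Lemma 7 and put $X=\Psi(z)$. Then $\|X\|_{S_p}^p\le tK$ almost surely.

Let $\Delta_i$ be the leading $r_i\times r_i$ minor of $\Psi$. It has degree at most $kr_i$, and $\Delta_i(z_i)=r_i^{-r_i/p}$. Define
$$G_i=r_i\Big(\prod_{j\le r_i}\sigma_j(X)^p\Big)^{1/r_i}\ge r_i|\Delta_i(z)|^{p/r_i}.$$
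Lemma 7 gives $\mathbb E\ln G_i\ge-kp\ln(2\ell)$. By Jensen's inequality, $\mathbb EG_i\ge(2\ell)^{-kp}$ for every $i$.

We sum these bounds with a dyadic form of Carleman's inequality. Put $r_0=0$ and $b_i=\sum_{r_{i-1}<j\le r_i}\sigma_j(X)^p$. Then $G_1=b_1$. For $i\ge2$, AM–GM gives
$$G_i\le2\sqrt{G_{i-1}b_i}\le\tfrac12G_{i-1}+2b_i.$$
Hence $\sum_iG_i\le4\sum_ib_i\le4tK$. Taking expectations and letting $t\to1$, we obtain $K\ge\ell(2\ell)^{-kp}/4\ge\ell^{1-kp}/8$. ∎

## 5 Conclusions and Discussions

We extended the two formulas of Shang *et al.* to all smaller exponents with the least possible loss. Two factors and a convex penalty reproduce $\|X\|_{S_p}^p$ within $(1+\ln d)^{1-2p}$ for every $p<1/2$. A weighted double nuclear norm attains the optimal constant, and Theorem 3 measures what each further factor gains.

Two questions remain. First, without rotation invariance, our exact constant is established only as $\min(m,n)$ becomes large relative to $d$. At other sizes, Theorem 3 determines the optimum over quasi-convex penalties within a factor of 8. Second, the guarantees in Section 3.3 concern global minimizers, and we have not analyzed when an algorithm finds them.

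# Supplementary Materials

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Write $x=\sum_r(x_r-x_{r+1})\mathbf 1_r$, where $x_{d+1}=0$ and $\mathbf 1_r$ is the indicator of the first $r$ coordinates. The reverse Minkowski inequality gives
$$\|x\|_{\ell_q}\ge\sum_r(x_r-x_{r+1})r^{1/q}=\sum_jw_jx_j,$$
with equality at $\mathbf 1_1$. The upper bound is Hölder's inequality applied to $\sum_j(w_jx_j)^qw_j^{-q}$. It is attained by the decreasing sequence $x_j=w_j^{-1/(1-q)}$.

The estimates for $\kappa_q(d)$ follow from $j^{1/q-1}\le w_j\le q^{-1}j^{1/q-1}$ and $w_j\sim q^{-1}j^{1/q-1}$. ∎

*Proof of Lemma 2.* Thin QR decompositions of $A_1$ and $A_k^T$ reduce the claim to $d\times d$ matrices. The Gel'fand–Naimark theorem [12, Theorem III.4.5] states that, for every $J\subseteq\{1,\dots,d\}$,
$$\prod_{j\in J}\sigma_j(AB)\le\prod_{j\le|J|}\sigma_j(A)\prod_{j\in J}\sigma_j(B).$$
By transposition, the same bound holds for $BA$. Applying it once for each $A_i$ gives
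$$\prod_{j\in J}\frac{\sigma_j(X)}{\sigma_j(N)}\le\prod_{j\le|J|}\prod_i\sigma_j(A_i)\qquad\text{for all }J.$$
This is a weak log-majorization, and it persists after taking $\theta$-th powers. Weak log-majorization implies weak majorization [12, Chapter II], which proves the claim. ∎

*Proof of Lemma 3.* For the lower bounds, apply Lemma 2 to $X=(UW)W^{-2}(VW)^T$ with $\theta=1/2$, and to $X=UW^{-3/2}(VW^{3/2})^T$ with $\theta=2/3$. Then use $\sqrt{ab}\le(a+b)/2$ and $(ab)^{2/3}\le(a^2+2b)/3$.

Let $X=L\Sigma R^T$ be an SVD of width $d$. The first bound is attained at $(L\Sigma^{1/2},R\Sigma^{1/2})$, and the second at $(L\Sigma^{1/3}W^{1/2},R\Sigma^{2/3}W^{-1/2})$. ∎

## Appendix B: Proof of Lemma 5 for General and Hybrid Covers

Let $\mathcal C$ be an $M$-cover, and put $S=M^{1/p}$. By (b), $\|UV^T\|_F\le S$ on $\mathcal C$.

For $L\in\mathbb R^{m\times d}$ and $R\in\mathbb R^{n\times d}$ with orthonormal columns, let $\mathcal C(L,R)$ be the closure of $\{(L^TU,R^TV):(U,V)\in\mathcal C\}$. This is an $M$-cover for $d\times d$ matrices. Indeed, (a) for $Y$ follows by factoring $LYR^T$, and (b) holds because compression does not increase singular values. If $\mathcal C$ is hybrid, so is $\mathcal C(L,R)$.

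**Invariant covers.** Fix $(U_0,V_0)\in\mathcal C$ whose product has rank $d$, and let $(U,V)\in\mathcal C$. Sign changes and convexity put $(U,0)$, $(0,V_0)$ and their midpoint in $\mathcal C$. Hence $\|UV_0^T\|_F\le4S$, so $U$ is bounded. The same holds for $V$. Thus $\mathcal C(L,R)$ is compact.

It is also rotation invariant, since an orthogonal $O\in\mathbb R^{d\times d}$ lifts to the orthogonal matrix $LOL^T+I-LL^T$, and likewise for $R$. Lemma 4 gives $M\ge\kappa_q(d)$.

**Arbitrary covers.** We use the following consequence of concentration on $SO(m)\times SO(n)$ [13, Theorem 5.17]. There is an absolute constant $c_0>0$ with this property. If $\mu\ge8d$, the frames $L,R$ are independent and uniform, and $F(L,R)$ is $\rho$-Lipschitz for the Euclidean distance, then
$$\Pr\{|F-\mathbb EF|>t\}\le2\exp(-c_0\mu t^2/\rho^2).\tag{7}$$

Put $c_1=\sqrt{7/c_0}$, $c_2=c_1+3$ and $\xi=\mu^{-1/3}$. We may assume $M\le\kappa_q(d)\le d$. If $c_2d\xi>1$, then $c_2d^9\xi^p\ge d$, and the claim is trivial for $C\ge c_2$. So we also assume $c_2d\xi\le1$, which implies $\mu\ge27d^3$.

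*Step 1: we may assume that $\|U\|_F,\|V\|_F\le\rho:=42\,d^{7/(2p)}$ on $\mathcal C$.*

For a hybrid cover, pairing $V$ with $P_d/\sqrt d\in\mathbb B$ gives $\|V\|_F\le S\sqrt d\le\rho$.

For a general cover, apply the bound $S$ to two of its points and to their midpoint. This gives
$$\|UV'^T+U'V^T\|_F\le6S\qquad\text{for }(U,V),(U',V')\in\mathcal C.\tag{8}$$
Let $\delta=d^{-1/(2p)}$. Choose $d$-frames with $L_0^TL_1=0$ and $R_0^TR_1=0$. By (a), there are $(U_i,V_i)\in\mathcal C$ with $U_iV_i^T=\delta^2L_iR_i^T$ for $i=0,1$. These products have rank $d$, so $U_i$ and $V_i$ have the column spaces of $L_i$ and $R_i$.

For invertible $G$, the map $(U,V)\mapsto(UG,VG^{-T})$ takes $M$-covers to $M$-covers. We may therefore assume $U_0=\delta L_0$ and $V_0=\delta R_0$.

Let $Q_i=I-L_iL_i^T$. By (8), $\|Q_iUV_i^T\|_F\le6S$ on $\mathcal C$. For $i=0$, this gives $\|Q_0U\|_F\le6S/\delta$. In particular, $\|U_1\|_F=\|Q_0U_1\|_F\le6S/\delta$, and so
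$$\sigma_d(V_1)\ge\delta^2/\|U_1\|_F\ge\delta^3/(6S).$$
For $i=1$, it follows that $\|Q_1U\|_F\le36S^2/\delta^3$. Since $Q_0+Q_1\succeq I$ and $S\le d^{1/p}$,
$$\|U\|_F\le6S/\delta+36S^2/\delta^3\le\rho.$$
The argument for $V$ is symmetric.

*Step 2: some projection is close to an invariant set.*

The support function of $\mathcal C(L,R)$ at $Y=(Y_1,Y_2)\in\mathbb R^{2d^2}$ is
$$h_{L,R}(Y)=\sup_{(U,V)\in\mathcal C}\big(\langle U,LY_1\rangle+\langle V,RY_2\rangle\big).$$
It is $\sqrt2\rho$-Lipschitz in $Y$. For unit $Y$, it is $\rho$-Lipschitz in $(L,R)$.

The mean $\bar h=\mathbb Eh_{L,R}$ is finite and sublinear, so it is the support function of a compact convex set $\bar{\mathcal C}$. This set is rotation invariant, because $(LO_1,RO_2)$ has the same law as $(L,R)$.

Take a $\xi$-net of the unit sphere with at most $(3/\xi)^{2d^2}\le e^{6d^2/\xi}$ points. By (7), the probability that $|h_{L,R}-\bar h|>c_1\rho d\xi$ somewhere on the net is at most $2e^{-d^2/\xi}<1$. Hence some $(L,R)$ satisfies
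$$|h_{L,R}-\bar h|\le\eta:=c_2\rho d\xi\le\rho$$
on the whole sphere. The set $\mathcal C'=\bar{\mathcal C}+\eta(\mathbb B\times\mathbb B)$ is then compact, convex and rotation invariant, and
$$\mathcal C(L,R)\subseteq\mathcal C'\subseteq\mathcal C(L,R)+2\eta(\mathbb B\times\mathbb B).$$

*Step 3: conclusion.*

The first inclusion gives (a) for $\mathcal C'$. By the second, each product from $\mathcal C'$ lies within Frobenius distance $4\rho\eta+4\eta^2\le8\rho\eta$ of a product from $\mathcal C(L,R)$. For $p\le1$ we have $\|X+E\|_{S_p}^p\le\|X\|_{S_p}^p+\|E\|_{S_p}^p$ [16]. So $\mathcal C'$ is an $M'$-cover with $M'=M+d(8\rho\eta)^p$.

In the hybrid case, $\bar h(Y)$ is $\|Y_1\|_F$ plus a function of $Y_2$. Hence $\mathcal C'=(1+\eta)\mathbb B\times\mathcal V'$ for some $\mathcal V'$. Dividing $U$ and multiplying $V$ by $1+\eta$ makes this cover hybrid.

Lemma 4, or its hybrid version, now yields
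$$\kappa_q(d)\le M+d(8\rho\eta)^p=M+(8\cdot42^2c_2)^p\,d^{8+p}\xi^p\le M+Cd^9\mu^{-p/3},$$
with $C=8\cdot42^2c_2$. ∎

## Appendix C: Proof of Proposition 1

We adapt the block decomposition used for $\ell_q$ minimization [17]. Define $w_j$ by (4) for all $j\ge1$. By Lemma 3, a minimizing product $X=UV^T$ satisfies
$$\sum_jw_j\sigma_j(X)^\theta\le\sum_{j\le r}w_j\sigma_j(X_0)^\theta.\tag{9}$$

Put $T=\sum_{j>2r}\sigma_j(X)^\theta$, and let $X'$ consist of the first $3r$ terms of the SVD of $X$. Split $X-X'$ into consecutive blocks of $r$ terms. In each block, every $\sigma_j^\theta$ is at most the average over the preceding $r$ indices. Since $1/\theta\ge1$, the Frobenius norms of the blocks sum to at most $r^{1/2-1/\theta}T^{1/\theta}$.

We have $\mathcal A(X'-X_0)=-\mathcal A(X-X')$ and $\operatorname{rank}(X'-X_0)\le4r$. Therefore
$$\|X'-X_0\|_F\le(\beta/\alpha)\,r^{1/2-1/\theta}T^{1/\theta}.\tag{10}$$
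Next use (9), Hölder's inequality, and Mirsky's inequality $\|\sigma(X')-\sigma(X_0)\|_2\le\|X'-X_0\|_F$ [12]. These give
$$w_{2r+1}T\le w_r\sum_{j\le r}|\sigma_j(X_0)-\sigma_j(X')|^\theta\le w_r\,r^{1-\theta/2}\|X'-X_0\|_F^\theta\le w_r(\beta/\alpha)^\theta T.$$
By the mean value theorem, $w_{2r+1}/w_r\ge2^{1/q-1}>(\beta/\alpha)^\theta$. Thus $T=0$, so $X=X'$, and (10) gives $X=X_0$. ∎
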